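\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Sv}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Group buying with general discounts:\\efficient allocations and the exact cost of strong stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a market in which vendors sell $c$ types of items and lower their prices as demand grows.
Coviello, Chen and Franceschetti showed that every efficient allocation can be stabilized by transfers between buyers with a common vendor, if only full bundles are discounted and a deviating buyer pays base prices. They asked whether either assumption can be removed. We answer both questions.
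First, their theorem extends to all price schedules that are nonincreasing in demand, provided that a buyer may receive money at one vendor and pay at another. Without this provision it fails.
Second, suppose that only bundles are discounted, $c\ge2$, and a deviating buyer keeps a share $\theta$ of the discount on her new choice.
Every efficient allocation can then be stabilized if a sponsor scales up the discount distributed at each vendor by the factor $(1-\theta)^{1-c}$ for $\theta\le1/c$, and $\theta c^c/(c-1)^{c-1}$ for $\theta\ge1/c$. These factors are optimal.
The case $\theta=0$ needs no sponsor, and $\theta=1$ is strong stability.
For general schedules we find the optimal factor at $\theta=1$, which is of order $4^c$, assuming that a deviator obtains discounts only from vendors at which she cancels nothing and holds no discount.
Finally, when deviators pay base prices, any allocation can be turned in polynomial time into one that is stabilized by transfers alone and has at least the same welfare.
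\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider buyers who each want at most one unit of each of $c$ item types, and who may split their purchase among vendors.
Vendors post prices that fall with demand.
A buyer can therefore lower the prices paid by others, and an efficient allocation may ask her to make a choice she would not make alone.
To keep her in place, the beneficiaries must give her part of their discount.

Coviello, Chen and Franceschetti~\cite{ccf} studied this problem when a vendor discounts only the bundle of all $c$ items.
Their main result~\cite[Theorem~1]{ccf} is that every social welfare maximizing (SWM) allocation has \emph{rational} and \emph{stabilizing} transfers: money goes only from buyers who enjoy a vendor's discount to other customers of that vendor, and nobody gains by leaving and paying base prices.
They left two questions about this theorem open~\cite[Section~VI]{ccf}.
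Does it hold for arbitrary price schedules?
Does it hold under \emph{myopic} or \emph{strong} stability, in which a deviating buyer can join a discount elsewhere?

The second question matters whenever a platform cannot exclude latecomers from a deal.
It also raises a new difficulty.
Base prices are always available, but the discount that attracts one deviator may disappear when another one leaves.
Many buyers can thus have profitable deviations that cannot be carried out together.
We determine exactly how much money it can take to deter all of them.

\paragraph*{Summary of results}
Section~\ref{sec:model} presents the model, in which a price schedule is only required to be nonincreasing in demand.
We describe prices by \emph{rebates}: the discount granted by a vendor is pooled and then divided among her own customers.

In Section~\ref{sec:existence} we show that every SWM allocation has stabilizing rebates that are rational and fair and use no outside money (Theorem~\ref{thm:general}).
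This remains true if a deviator enjoys the full discounts of all vendors not connected to her by a chain of shared customers.
The result contains the theorem of~\cite{ccf}, as well as strong stability for one item type.
Under general schedules, a buyer may have to receive a transfer at one vendor and pay one at another. An example with three buyers shows that this cannot be avoided.

In Section~\ref{sec:strong} a deviator keeps a share $\theta\in[0,1]$ of the discounts on her new choice, and a sponsor, such as the platform, multiplies each vendor's pool by a factor $\gamma$.
For bundle discounts and $c\ge2$, the least factor that stabilizes every SWM allocation of every market is
\begin{equation}
\label{eq:Gamma}
\Gamma_c(\theta)=
\begin{cases}
(1-\theta)^{1-c} & 0\le\theta\le 1/c,\\[2pt]
\theta\, c^c/(c-1)^{c-1} & 1/c\le\theta\le1
\end{cases}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is our main result.
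The factor does not depend on the numbers of buyers and vendors.
It equals $1$ only at $\theta=0$, so the second question has a negative answer.
At strong stability it equals $4$ for two item types, and it is always less than $ec$.

For general schedules we let a deviator obtain discounts only from vendors at which she cancels no item and holds no discount. With no restriction, no finite factor suffices for $\theta>0$.
The optimal factor is then again $\Gamma_c(\theta)$ for $\theta\le1/c$, and at $\theta=1$ it is
\begin{equation}
\label{eq:Lambda}
\Lambda_c=\frac{(2c-1)^{2c-1}}{c^c\,(c-1)^{c-1}}=\Theta(4^c).
\end{equation}
For $\theta\le(c-1)^{c-1}/c^c$, the sponsor can be replaced by a bounded loss of welfare (Corollary~\ref{cor:balanced}).

Section~\ref{sec:computation} removes the need for a SWM allocation, which is NP-hard to find~\cite{ccf,lb}, when deviators pay base prices.
With $N$ buyers, $N+2$ maximum flow computations turn any allocation into one of at least the same welfare, together with rational, fair and stabilizing prices (Theorem~\ref{thm:algorithm}).

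\paragraph*{Related work}
Lu and Boutilier~\cite{lb} introduced the model with one item type and the myopic and strong notions of stability. They showed that, with transferable utility, these are compatible with efficiency.
Meir et al.~\cite{meir} studied the vendors' incentives to post discounts.
The closest work to ours is~\cite{ccf}, from which we take the multi-item model, the ideas of rationality and fairness, and the use of a flow network to compute transfers.
We know of no earlier answer to either of the two questions.

Payments that support efficient outcomes have been studied in other games.
Augustine et al.~\cite{augustine} found the worst-case subsidy needed to make a minimum spanning tree an equilibrium of a broadcast game.
Liu, Farina and Ozdaglar~\cite{liu} support social optima by balanced transfers in polymatrix games, where a deviator still makes her promised payments, and in all finite games with the help of a binding mediator. Here a deviator is released from her payments.
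Grosz and Vanoli~\cite{grosz} consider coalitional stability in combinatorial markets with restricted side payments.
Harks et al.~\cite{harks} turn arbitrary solutions of certain cost sharing problems into equilibria of no greater cost, and Theorem~\ref{thm:algorithm} follows that idea.

Our proofs use three known techniques.
The feasibility test in Lemma~\ref{lem:flow} is the supply--demand theorem of Gale~\cite{gale}.
The upper bounds adapt the random partition argument that finds a directed cut containing a quarter of the edges of a digraph.
The lower bounds are inspired by the fact that a quarter is asymptotically optimal even for acyclic digraphs, due to Alon et al.~\cite{alon}, and use a multiscale construction of the kind found in work on acyclic subgraphs~\cite{cmm,gmr}.
We need a hypergraph version whose error is proportional to the size of the source side of the cut, and we prove it in Lemma~\ref{lem:cut}.

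\section{The model}
\label{sec:model}
A market has a set $\B$ of $N$ buyers, a set $\Sv$ of $M$ vendors with unlimited supply, and item types $C=\{1,\ldots,c\}$.
A \emph{choice} is a tuple $a\in(\Sv\cup\{\bot\})^c$, where $a_k$ is the vendor of item $k$ and $\bot$ means that the item is not bought.
Let $x_s(a)=\{k:a_k=s\}$.
An allocation $\mu$ gives a choice $\mu(b)$ to each buyer.
The demand vector $n_s^\mu$ counts, for each item, the buyers who purchase it from $s$.

Let $V_b\subseteq\Sv$ be the set of vendors that appear in $\mu(b)$, so that $|V_b|\le c$. We call $b$ a \emph{customer} of these vendors.
For $A\subseteq\B$, let $V(A)=\bigcup_{b\in A}V_b$.

\paragraph*{Price schedules}
Let $\one_x$ be the indicator vector of $x\subseteq C$. Under demand $n\ge\one_x$, vendor $s$ sells the set $x$ at the price
$$
p_s(n,x)=\bar p_s(x)-d_s(n,x).
$$
Here $\bar p_s(x)$ is the \emph{base price}, and the \emph{discount} $d_s(n,x)$ is nonnegative and nondecreasing in $n$. Both vanish for $x=\emptyset$.
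Every schedule that is nonincreasing in demand, which is the class proposed in~\cite[Section~VI]{ccf}, has this form with $\bar p_s(x)=p_s(\one_x,x)$.
One may instead take $\bar p_s(x)$ to be the sum of the single-item base prices, as long as this sum is at least $p_s(\one_x,x)$.

In a \emph{bundle market}, base prices are additive and $d_s(n,x)=0$ for $x\ne C$.
The markets of~\cite{ccf} are the bundle markets in which $d_s(n,C)$ is given by an increasing list of threshold vectors.

\paragraph*{Utility and social welfare}
Buyer $b$ has a valuation $v_b(a)\ge0$ for each choice, equal to zero for the empty choice $(\bot,\ldots,\bot)$.
Her \emph{net value} for $a$ is
$$
w_b(a)=v_b(a)-\sum_{s}\bar p_s(x_s(a)).
$$
Under $\mu$ she obtains the discount $d_{bs}^\mu=d_s(n_s^\mu,x_s(\mu(b)))$ from $s$. Let
$$
d_b^\mu=\sum_s d_{bs}^\mu,\qquad D_s^\mu=\sum_b d_{bs}^\mu,\qquad D^\mu(X)=\sum_{s\in X}D_s^\mu .
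$$
We omit the superscript when the allocation is clear.
The utility of $b$ at market prices is $w_b(\mu(b))+d_b$. The social welfare is
$$
SW(\mu)=W(\mu)+D^\mu(\Sv),\qquad\text{where } W(\mu)=\sum_b w_b(\mu(b)).
$$
An allocation is SWM if it maximizes $SW$.

\paragraph*{Implemented prices}
Each buyer pays the base price of her choice, minus rebates from her vendors.
\begin{definition}
\emph{Rebates} for $\mu$ are numbers $y_{bs}\ge0$ with $y_{bs}=0$ for $s\notin V_b$.
They are \emph{$\gamma$-funded} if $\sum_b y_{bs}=\gamma D_s$ for every $s$, and \emph{balanced} if this holds with $\gamma=1$.
\end{definition}
With $y_b=\sum_sy_{bs}$, the utility of $b$ is $w_b(\mu(b))+y_b$, and she pays $\Delta p_b=d_b-y_b$ above her market price.
Vendors always receive their market revenue. For $\gamma>1$ the difference $(\gamma-1)D(\Sv)$ comes from a sponsor.

\paragraph*{Stability}
Suppose that $b$ gives up her rebates and takes the choice $a$, possibly equal to $\mu(b)$. Call the resulting allocation $\mu^{b\to a}$, and let
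$$
\alpha_b(a)=w_b(a)-w_b(\mu(b)).
$$
Vendor $s$ is \emph{closed} to this deviation if $b$ cancels an item there, that is, $x_s(\mu(b))\not\subseteq x_s(a)$, or if $d^\mu_{bs}>0$.
The second condition follows~\cite{ccf}: a buyer cannot refuse to share a discount and still keep it.
Let $L_b(a)$ be the set of closed vendors, and note that $L_b(a)\subseteq V_b$. All other vendors are \emph{open}. Put
$$
e_{bs}(a)=
\begin{cases}
d_{bs}^{\mu^{b\to a}} & s\notin L_b(a),\\
0 & s\in L_b(a).
\end{cases}
$$
If she keeps a share $\theta$ of these discounts, the least total rebate that deters all her deviations is her \emph{claim}
\begin{equation}
\label{eq:claim}
g_b^\theta=\max_a\Big\{\alpha_b(a)+\theta\sum_se_{bs}(a)\Big\}\ \ge 0 .
\end{equation}
\begin{definition}
Rebates \emph{cover} a vector $g\ge0$ of claims if $y_b\ge g_b$ for all $b$. They are \emph{$\theta$-stabilizing} if they cover $g^\theta$.
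\end{definition}
We write $g(A)=\sum_{b\in A}g_b$.

The case $\theta=0$ is the stability notion of~\cite{ccf}.
In a bundle market, a new choice $a\ne\mu(b)$ can be discounted only if it is the bundle of some vendor, and that vendor is then open.
Hence in bundle markets $\theta=1$ is \emph{strong stability}: no buyer gains by switching at the market prices that result from her switch, or by keeping her choice at base prices.
\emph{Myopic stability} evaluates the switch at the current prices instead.
It follows from strong stability, because switching to a vendor's bundle can only raise that vendor's demand.

We need one more notion. Link two vendors if they have a common customer under $\mu$, and call the connected components \emph{clusters}.
Let $Q_b$ be the cluster that contains $V_b$, with $Q_b=\emptyset$ if $b$ buys nothing.
If deviators enjoy the full discounts outside their own cluster, the claims are
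$$
\hat g_b=\max_a\Big\{\alpha_b(a)+\sum_{s\notin Q_b}e_{bs}(a)\Big\}\ \ge g_b^0 .
$$

\paragraph*{Rational and fair prices}
Given claims $g$, the \emph{surplus} of $b$ is $\sigma_b=d_b-g_b$. For $g=g^0$ this is the surplus defined in~\cite{ccf}.
\begin{definition}
Balanced rebates that cover $g$ are \emph{rational} if $\Delta p_b>0$ only when $\sigma_b>0$, and $\Delta p_b<0$ only when $\sigma_b<0$.
They are \emph{fair} if buyers with the same choice and positive surplus have the same ratio $\Delta p_b/\sigma_b$.
\end{definition}

\paragraph*{Transferable utility}
Balanced rebates can be carried out by transfers between buyers.
Call transfers \emph{direct} if $b$ pays $b'$ only when $\sigma_b>0>\sigma_{b'}$ and $b$ enjoys a discount from a vendor of $b'$.
In a bundle market with claims $g^0$, these are the rational transfers of~\cite{ccf}.

\begin{proposition}
\label{prop:transfers}
For any balanced rebates, the price differences $\Delta p_b$ are the net payments of a system of transfers in which each transfer is between two customers of one vendor $s$, and each buyer $b$ pays at most $d_{bs}$ at $s$.
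For rational rebates in a bundle market, these transfers are direct.
\end{proposition}
The proof is in Section~\ref{app:transfers}.

\section{Existence of rational and stabilizing prices}
\label{sec:existence}
Our first result holds for general schedules and uses no outside money.

\begin{theorem}
\label{thm:general}
Every SWM allocation of every market has balanced $0$-stabilizing rebates that are rational and fair.
The same holds with the larger claims $\hat g$ in place of $g^0$.
\end{theorem}

Proposition~\ref{prop:transfers} gives the following consequence, whose first case is~\cite[Theorem~1]{ccf}.
\begin{corollary}
In a bundle market, every SWM allocation can be stabilized by direct transfers, both when deviators pay base prices and when they enjoy all discounts outside their own cluster.
\end{corollary}

For $c=1$ every cluster is a single vendor and $\hat g=g^1$. Theorem~\ref{thm:general} then gives the compatibility of efficiency and strong stability found in~\cite{lb}.
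Outside bundle markets, direct stabilizing transfers need not exist (Section~\ref{app:relay}).

We use two lemmas. The first reduces the existence of rebates to one inequality for each set of buyers, and is proved in Section~\ref{app:flow}.

\begin{lemma}
\label{lem:flow}
Let $\mu$ be any allocation, $g\ge0$ and $\gamma>0$. There are $\gamma$-funded rebates that cover $g$ if and only if
\begin{equation}
\label{eq:hall}
g(A)\le\gamma D(V(A))\qquad\text{for all }A\subseteq\B .
\end{equation}
If~\eqref{eq:hall} holds with $\gamma=1$, the rebates can be chosen rational and fair.
\end{lemma}

The second lemma says that deviations can be combined once the discounts of all closed vendors are written off.

\begin{lemma}
\label{lem:exchange}
Let $\mu$ be any allocation, $X\subseteq\Sv$ and $A\subseteq\B$. For each $b\in A$, let $a_b$ be a choice with $L_b(a_b)\subseteq X$. If $\nu$ is obtained by moving every $b\in A$ to $a_b$, then
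$$
SW(\nu)-SW(\mu)\ \ge\ \sum_{b\in A}\Big(\alpha_b(a_b)+\sum_{s\notin X}e_{bs}(a_b)\Big)-D^\mu(X).
$$
\end{lemma}
\begin{IEEEproof}
We have $W(\nu)-W(\mu)=\sum_{b\in A}\alpha_b(a_b)$, and $D^\nu(X)\ge0$.
Fix $s\notin X$. It is open to every deviation, so nobody cancels an item there.
Hence $n_s^\nu$ is at least the demand of $s$ under $\mu$, and at least its demand under each $\mu^{b\to a_b}$.
By monotonicity, $d_{bs}^\nu\ge d_{bs}^\mu$ for $b\notin A$, and $d_{bs}^\nu\ge e_{bs}(a_b)$ for $b\in A$.
Openness also gives $d_{bs}^\mu=0$ for $b\in A$.
Therefore $D_s^\nu-D_s^\mu\ge\sum_{b\in A}e_{bs}(a_b)$. Summing over $s\notin X$ completes the proof.
\end{IEEEproof}

\paragraph*{Proof of Theorem~\ref{thm:general}}
Since $g^0\le\hat g$, it suffices to check~\eqref{eq:hall} for $\hat g$ and $\gamma=1$.
Suppose first that all buyers in $A$ have the same set $Q_b=Q$.
Let $a_b$ attain $\hat g_b$, and take $X=V(A)$.
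Then $L_b(a_b)\subseteq X\subseteq Q$. As $\mu$ is SWM, Lemma~\ref{lem:exchange} gives
$$
0\ \ge\ SW(\nu)-SW(\mu)\ \ge\ \hat g(A)-D(V(A)).
$$
For general $A$, partition the buyers according to $Q_b$. The parts have disjoint sets of vendors, so their inequalities add up to~\eqref{eq:hall}. \hfill$\blacksquare$

\section{Stabilizing prices when deviators enjoy discounts}
\label{sec:strong}
We now let deviators obtain discounts inside their own cluster as well. The constants $\Gamma_c(\theta)$ and $\Lambda_c$ are defined in~\eqref{eq:Gamma} and~\eqref{eq:Lambda}.

\begin{theorem}
\label{thm:upper}
Let $c\ge2$ and $\theta\in[0,1]$. Every SWM allocation has $\gamma$-funded $\theta$-stabilizing rebates in each of the following cases:
\begin{itemize}
\item[(a)] in any market, for $\theta<1$ and $\gamma=(1-\theta)^{1-c}$;
\item[(b)] in any bundle market, for $\gamma=\Gamma_c(\theta)$;
\item[(c)] in any market, for $\gamma=\Lambda_c$.
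\end{itemize}
\end{theorem}

Equivalently, balanced rebates can cover a fraction $1/\gamma$ of every claim.
The next theorem shows that (b) is optimal for every $\theta$, (a) for $\theta\le1/c$, and (c) for $\theta=1$. This is so even if money may move freely between all buyers.

\begin{theorem}
\label{thm:lower}
Let $c\ge2$, $\theta\in[0,1]$ and $0<\gamma<\Gamma_c(\theta)$.
There is a bundle market with one threshold vector per vendor whose SWM allocation is unique and satisfies
$$
g^\theta(\B)>\gamma D(\Sv).
$$
For $\theta=1$ this inequality holds even if deviations are evaluated myopically.
Moreover, for $0<\gamma<\Lambda_c$ there is a market with general schedules whose SWM allocation is unique and satisfies $g^1(\B)>\gamma D(\Sv)$.
\end{theorem}

The proof is in Section~\ref{app:lower}.
Since $\Gamma_c(\theta)>1$ for $\theta>0$, transfers alone cannot guarantee $\theta$-stability of an efficient allocation for any positive $\theta$.
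For myopic and strong stability, three buyers and two vendors already give a counterexample (Section~\ref{app:myopic}).

\paragraph*{Proof of Theorem~\ref{thm:upper}}
Fix $A\subseteq\B$. We verify~\eqref{eq:hall} for $g^\theta$.
For each $b\in A$ fix a choice that attains~\eqref{eq:claim}, and drop it from the notation. With $e_b=\sum_se_{bs}$ we have $g_b^\theta=\alpha_b+\theta e_b$.

Let $q\in(0,1]$, and let $Z$ contain each vendor independently with probability $q$. Define
$$
G_b=\alpha_b+\sum_{s\notin Z}e_{bs},\qquad G_b^+=\max\{G_b,0\}.
$$
Apply Lemma~\ref{lem:exchange} with $X=Z\cap V(A)$ to those $b\in A$ for which $L_b\subseteq Z$ and $G_b>0$.
The lemma applies because $L_b\subseteq V(A)$. Since $\mu$ is SWM and $X\subseteq Z$,
$$
\sum_{b\in A}\one[L_b\subseteq Z]\,G_b^+\ \le\ D(Z\cap V(A)).
$$
As $e_{bs}=0$ for $s\in L_b$, the variable $G_b$ is independent of the event $L_b\subseteq Z$. This event has probability at least $q^c$.
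Taking expectations and dividing by $q$, we obtain
\begin{equation}
\label{eq:master}
q^{c-1}\sum_{b\in A}\E G_b^+\ \le\ D(V(A)).
\end{equation}

For (a), take $q=1-\theta$. Then $\E G_b^+\ge\E G_b=g_b^\theta$, and~\eqref{eq:master} gives~\eqref{eq:hall}.

For (b), we may assume $\theta\ge1/c$ by (a). Take $q=1-1/c$, so that $1-q\le\theta$.
If $\alpha_b\ge0$, then
$$
\E G_b^+=\alpha_b+(1-q)e_b\ \ge\ \frac{1-q}{\theta}\,g_b^\theta .
$$
Now let $\alpha_b<0$. In a bundle market at most one $e_{bs}$ is nonzero, so $G_b=\alpha_b+e_b$ with probability at least $1-q$. Also $\alpha_b+e_b\ge\alpha_b/\theta+e_b=g_b^\theta/\theta\ge0$. The same bound follows.
Hence~\eqref{eq:hall} holds with $\gamma=\theta/(q^{c-1}(1-q))=\Gamma_c(\theta)$.

For (c), at most $c$ of the $e_{bs}$ are nonzero. With probability at least $(1-q)^c$ we therefore have $G_b=\alpha_b+e_b\ge g_b^\theta$.
Thus~\eqref{eq:hall} holds with $\gamma=1/(q^{c-1}(1-q)^c)$, which equals $\Lambda_c$ at $q=(c-1)/(2c-1)$. \hfill$\blacksquare$

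\paragraph*{Stability without a sponsor}
A platform can also finance stability by giving discounts less weight when it selects the allocation.

\begin{corollary}
\label{cor:balanced}
Let $c\ge2$, $q\in(0,1]$, $\lambda=q^{c-1}$ and $\theta=\lambda(1-q)$.
In any market, every allocation $\nu$ that maximizes $W(\nu)+\lambda D^\nu(\Sv)$ has balanced $\theta$-stabilizing rebates that are rational and fair.
For every allocation $\mu$,
$$
SW(\nu)\ge SW(\mu)-(1-\lambda)D^\mu(\Sv).
$$
\end{corollary}
\begin{IEEEproof}
Multiply all discounts by $\lambda$. This does not change which vendors are closed, and $\nu$ is SWM in the scaled market.
The claims there for the share $1-q$ are the original claims $g^\theta$.
By Theorem~\ref{thm:upper}(a) they can be covered using the amount $q^{1-c}\lambda D_s^\nu=D_s^\nu$ at each vendor $s$.
Lemma~\ref{lem:flow} then gives rational and fair rebates in the original market.
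Finally, $SW(\nu)\ge W(\nu)+\lambda D^\nu(\Sv)\ge W(\mu)+\lambda D^\mu(\Sv)$.
\end{IEEEproof}

For $q=1-1/c$ this gives $\theta=(c-1)^{c-1}/c^c>1/(ec)$ and $\lambda>1/e$.

\section{Computation of rational, fair and stabilizing prices}
\label{sec:computation}
The algorithm of~\cite{ccf} takes a SWM allocation as input. For $\theta=0$, any allocation can serve as a starting point.
Let $a_b^*$ be a choice that maximizes $w_b$. These choices are found in one pass over the valuation tables.

\begin{theorem}
\label{thm:algorithm}
Given any market, the choices $a_b^*$ and an allocation $\mu_0$, one can compute an allocation $\mu$ with $SW(\mu)\ge SW(\mu_0)$, together with balanced $0$-stabilizing rebates that are rational and fair.
This takes at most $N+2$ maximum flow computations on networks of size $\bigO(cN)$, and a number of arithmetic operations and price evaluations polynomial in $c$ and $N$.
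\end{theorem}

Thus any approximation algorithm for social welfare yields a stable outcome with the same guarantee.

\begin{IEEEproof}
Start from $\mu=\mu_0$, and note that $g_b^0=w_b(a_b^*)-w_b(\mu(b))$.
Compute a maximum flow in the network of Section~\ref{app:flow}, with $g=g^0$ and $\gamma=1$.
If~\eqref{eq:hall} fails, a minimum cut gives a set $A$ with $g^0(A)>D(V(A))$.
Remove from $A$ the buyers with zero claim. The inequality is preserved, and $A$ remains nonempty.
Move every $b\in A$ to $a_b^*$, and repeat.

By Lemma~\ref{lem:exchange} with $X=V(A)$, each round increases the welfare.
The claim $g_b^0$ depends only on the choice of $b$, so a buyer who has moved has zero claim and never moves again.
After at most $N$ rounds and $N+1$ flow computations,~\eqref{eq:hall} holds.
One further flow computation and the averaging step of Section~\ref{app:flow} produce the rebates.
Each flow is found in a polynomial number of operations by shortest augmenting paths~\cite{ek}.
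\end{IEEEproof}

\section{Discussion}
The two assumptions of~\cite{ccf} play different roles.
The restriction to bundle discounts ensures that transfers can be direct, but it is not needed to balance payments at each vendor.
The restriction on deviations cannot be dropped, and $\Gamma_c(\theta)$ measures the cost of relaxing it.

For general schedules and $1/c<\theta<1$, our results place the optimal factor between $\Gamma_c(\theta)$ and $\min\{(1-\theta)^{1-c},\Lambda_c\}$. We have not determined it.
We also do not know whether every bundle market has some allocation, possibly inefficient, with balanced $1$-stabilizing rebates. Corollary~\ref{cor:balanced} reaches only $\theta=1/\Gamma_c(1)$.
Finally, valuations are taken as known throughout, and we make no claim about truthful reporting.

\section{Proof of Proposition~\ref{prop:transfers}}
\label{app:transfers}
At each vendor $s$, the differences $d_{bs}-y_{bs}$ of its customers sum to zero.
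Let each customer with a positive difference pay that amount, divided among the customers with negative differences in proportion to their size.
She pays at most $d_{bs}$, because $y_{bs}\ge0$. The net payment of $b$ over all vendors is $d_b-y_b=\Delta p_b$.

In a bundle market, a buyer either has a single vendor or has no discount at all. In both cases her nonzero differences all have the same sign.
A buyer who pays therefore has $\Delta p_b>0$, and a buyer who receives has $\Delta p_b<0$.
For rational rebates, their surpluses are respectively positive and negative. A buyer who pays at $s$ has $d_{bs}>0$, so the transfers are direct. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:flow}}
\label{app:flow}
Condition~\eqref{eq:hall} is necessary, because the buyers in $A$ receive rebates only from $V(A)$.

For sufficiency, build a network with a source, a sink, a node for each buyer and a node for each vendor that has a customer. Its edges are the following.
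\begin{itemize}
\item From the source to each vendor $s$, with capacity $\gamma D_s$.
\item From each vendor to each of its customers, with infinite capacity.
\item From each buyer $b$ to the sink, with capacity $g_b$.
\end{itemize}
Among the cuts whose set of buyers on the sink side is $A$, the least capacity is $\gamma D(V(A))+g(\B\setminus A)$.
By~\eqref{eq:hall} and the max-flow min-cut theorem, some flow saturates all edges into the sink.
Let $y_{bs}$ be the flow from $s$ to $b$. Giving the unused funds of each vendor to any of its customers yields $\gamma$-funded rebates that cover $g$.

\paragraph*{Rationality}
For $\gamma=1$ we distribute the unused funds differently.
Raise the capacity of the edge from $b$ to the sink to $\max\{g_b,d_b\}$, and augment the flow along shortest paths until it is maximum.
An augmenting path ends when it reaches the sink, so the flow on an edge into the sink never decreases.
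In the new network, sending $d_{bs}$ from $s$ to $b$ is feasible and saturates all edges out of the source. Hence every maximum flow saturates them.
The resulting rebates are balanced and satisfy
$$
g_b\le y_b\le\max\{g_b,d_b\}.
$$
Thus $\Delta p_b=\sigma_b$ if $\sigma_b\le0$, and $0\le\Delta p_b\le\sigma_b$ if $\sigma_b>0$. The rebates are rational.

\paragraph*{Fairness}
Let $P$ be the set of buyers with a given choice and positive surplus, and let $Y=\sum_{b\in P}y_b$.
If $Y=0$, then $y_b=g_b=0$ and $\Delta p_b=\sigma_b$ throughout $P$, which is fair.
Otherwise put
$$
\phi=\frac{\sum_{b\in P}\Delta p_b}{\sum_{b\in P}\sigma_b}\in[0,1],
\qquad
y'_{bs}=\frac{d_b-\phi\sigma_b}{Y}\sum_{b'\in P}y_{b's}\quad(b\in P).
$$
We have $y'_b=d_b-\phi\sigma_b\in[g_b,d_b]$, and these totals sum to $Y$.
So each vendor gives $P$ the same amount as before.
All members of $P$ have the same vendors, so $y'$ are valid rebates, and now $\Delta p_b=\phi\sigma_b$ on $P$.
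Doing this for every choice gives rational and fair rebates. \hfill$\blacksquare$

\section{Three counterexamples}
\label{app:examples}
Here and in Section~\ref{app:lower}, we specify a market by its discounts and by a few \emph{listed} choices for each buyer, each with a nonpositive net value.
Every other choice has valuation zero.
Base prices are additive, and all items have one common base price. We take it so large that all valuations and prices are nonnegative and that it exceeds the total discount of every allocation.
An allocation with an unlisted nonempty choice then has negative welfare, while the empty allocation has welfare zero.
So a SWM allocation uses only listed and empty choices.
In this section $c=2$.

\subsection{Direct transfers do not suffice for general schedules}
\label{app:relay}
For $k=1,2$, vendor $s_k$ takes $3$ off any set containing item $k$ when her demand for that item is at least $2$.
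Buyers $b_1,b_2,b_3$ list respectively $(s_1,\bot)$, $(s_1,s_2)$ and $(\bot,s_2)$, with net values $0$, $-6$ and $-4$.
The welfare is $2$ if all three buy, and at most $0$ otherwise.
In the SWM allocation the discounts are $3,6,3$ and the claims $g^0$ are $0,6,4$. The surpluses are therefore $3,0,-1$.

Buyer $b_3$ needs a subsidy, and the only buyer with positive surplus has no vendor in common with her. No direct transfers are stabilizing.
The transfers allowed by Theorem~\ref{thm:general} succeed: $b_1$ pays one unit to $b_2$ at $s_1$, and $b_2$ pays one unit to $b_3$ at $s_2$.

\subsection{Myopic stability can conflict with efficiency}
\label{app:myopic}
Vendor $s_1$ takes $6$ off her bundle at the threshold $(3,1)$, and $s_2$ takes $3$ off hers at the threshold $(0,2)$.
Buyer $b_1$ lists both bundles, with net value $0$. Buyers $b_2$ and $b_3$ list $(s_1,s_2)$, with net value $-2$.
The welfare is $2$ if $b_1$ buys from $s_1$ and both other buyers buy. It is at most $1$ otherwise.

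In the SWM allocation the discount of $s_2$ is already active, so $b_1$ can obtain utility $3$ by switching. The other buyers can obtain $0$.
Since $3>2$, no transfers give myopic or strong stability.

\subsection{Unrestricted deviations admit no finite factor}
There is one vendor. She takes $2$ off the bundle if her demand for item $1$ is at least $n+1$. She takes $1$ off the set $\{2\}$ if that demand is at least $n$.
One buyer lists the bundle, and $n$ buyers list each of the two single items. All these net values are $0$.
The welfare is $2$ if the first buyer takes the bundle and all others take item $1$. It is at most $1$ otherwise.

If closed vendors were available to deviators, each of the $n$ buyers would have a claim of $\theta$, by switching to item $2$.
The claims would total at least $\theta n$, against a total discount of $2$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
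We build a market in which each potential deviator supports the discounts of $c$ vendors and is attracted by those of $\ell$ others. We take $\ell=1$ for bundle markets and $\ell=c$ for general schedules.
Two kinds of joint deviation must be made unprofitable: giving up the discounts of a well-chosen set of vendors, and replacing departing customers by arriving ones.
A multiscale distribution handles the first, and rapidly growing numbers of buyers handle the second.

Fix $\rho\ge0$ and an integer $h\ge1$. Let
$$
\beta_0=\max_{0\le z\le1}z^{c-1}\big(\rho+(1-z)^\ell\big),\qquad \kappa=2c(\rho+1)+\ell .
$$

\subsection{Step 1: a distribution of types}
The vendors are the pairs $(i,k)$ with \emph{rank} $i\in\{1,\ldots,2^h\}$ and \emph{color} $k\in C$. Thus $M=c2^h$.
For $0\le j\le h$, divide the ranks into $2^j$ intervals of equal length, called the blocks of level $j$.

A \emph{type} $\tau=(H,T)$ is a pair of sets of vendors, drawn as follows.
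Choose $j$ uniformly from $\{0,\ldots,h-1\}$, and then a uniform block $I$ of level $j$. All further draws are independent.
The set $H$ contains one vendor of each color, with rank uniform in the lower half of $I$.
If $\ell=1$, the set $T$ consists of one vendor, uniform among those with rank in the upper half of $I$.
If $\ell=c$, it contains one vendor of each color, with rank uniform in the upper half.

Let $\pi_\tau$ be the probability of $\tau$, which is rational. We consider only types with $\pi_\tau>0$.
Let $m(\tau)$ be the least rank in $T$. Every rank in $H$ is smaller than $m(\tau)$.

\begin{lemma}
\label{lem:cut}
For every $X\subseteq\Sv$,
$$
\sum_{\tau=(H,T)}\pi_\tau\,\one[H\subseteq X]\,\big(\rho+\one[T\cap X=\emptyset]\big)\ \le\ \Big(\beta_0+\frac{\kappa}{\sqrt h}\Big)\frac{|X|}{M}.
$$
\end{lemma}
\begin{IEEEproof}
Let $q=|X|/M$. The density of a block is the fraction of its vendors that belong to $X$.
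Let $z$, $z_-$ and $z_+$ be the densities of $I$, its lower half and its upper half. Then $z=(z_-+z_+)/2$. Put $\eta=|z_--z|=|z_+-z|$.

Given $I$, the probability that $H\subseteq X$ is a product of $c$ numbers, one for each color, whose mean is $z_-$. By the inequality of arithmetic and geometric means it is at most $z_-^c$.
In the same way, $T$ avoids $X$ with probability at most $(1-z_+)^\ell$.
The left side of the lemma is thus at most $\E[z_-^c(\rho+(1-z_+)^\ell)]$.

Since $c\ge2$ and $z_-\le2z$, we have $|z_-^c-z^c|\le c\max\{z_-,z\}\,\eta\le2cz\eta$.
Also $z^c\,|(1-z_+)^\ell-(1-z)^\ell|\le\ell z\eta$. Therefore
\begin{equation}
\label{eq:pointwise}
z_-^c\big(\rho+(1-z_+)^\ell\big)\le z^c\big(\rho+(1-z)^\ell\big)+\kappa z\eta\le\beta_0z+\kappa z\eta .
\end{equation}

Let $F_j$ be the average squared density of the blocks of level $j$.
As $(z_-^2+z_+^2)/2=z^2+\eta^2$, the conditional mean of $\eta^2$ at level $j$ is $F_{j+1}-F_j$. Hence
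$$
\E\eta^2=\frac{F_h-F_0}{h}\le\frac qh .
$$
Moreover $\E z^2\le\E z=q$. The Cauchy--Schwarz inequality gives $\E[z\eta]\le q/\sqrt h$.
Taking expectations in~\eqref{eq:pointwise} proves the lemma.
\end{IEEEproof}

\subsection{Step 2: the market}
Let $\beta=\beta_0+(\kappa+1)/\sqrt h$. Choose an integer $K$ such that every $K\pi_\tau$ is an integer and
\begin{equation}
\label{eq:K}
K>\max\big\{M^2(\rho+1)\sqrt h,\ M/\beta\big\}.
\end{equation}
There are two kinds of buyers.

For each type $\tau=(H,T)$ there are $\pi_\tau K^{m(\tau)}$ \emph{helpers}. Let $\varepsilon_\tau=K^{-m(\tau)}$, so that the sum of $\varepsilon_\tau$ over these helpers is $\pi_\tau$.
A helper lists two choices. Her \emph{home} buys each item $k$ from the vendor of color $k$ in $H$, and has net value $-\rho\varepsilon_\tau$. Her \emph{target} is defined below.

Each vendor also has \emph{anchors}. An anchor lists only the bundle of that vendor, which is her home and has net value $0$.

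Let $\mu$ put every buyer at home. Vendor $s$ has the single threshold vector $n_s^\mu$. She is \emph{active} when her demand meets it in every coordinate, and grants no discount otherwise.
The remaining data are as follows.
\begin{itemize}
\item For $\ell=1$, an active vendor of rank $i$ takes $K^{-i}$ off her bundle. Each vendor of rank $i$ has $\lceil\beta K^i/M\rceil$ anchors. A helper's target is the bundle of the vendor in $T$, with net value $0$.
\item For $\ell=c$, an active vendor of color $k$ takes $\beta/M$ off any set containing item $k+1$, with indices modulo $c$. Each vendor has one anchor. A helper's target buys each item $k+1$ from the vendor of color $k$ in $T$, with net value $\varepsilon_\tau-c\beta/M$.
\end{itemize}
Since $c\ge2$ and $\varepsilon_\tau\le1/K<\beta/M$, all listed net values are nonpositive, and both markets have the following properties.
\begin{itemize}
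\item[(i)] A helper at home never obtains a discount.
\item[(ii)] A helper at her target has utility $\varepsilon_\tau$ if all vendors in $T$ are active, and at most $0$ otherwise.
\item[(iii)] Under $\mu$, the anchors of $s$ have total utility $D_s^\mu$, and $\beta/M\le D_s^\mu\le\beta/M+1/K$.
\end{itemize}

\subsection{Step 3: $\mu$ is the unique SWM allocation}
Let $\nu\ne\mu$ use only listed and empty choices. We show that $SW(\nu)<SW(\mu)$.
Call a buyer \emph{moved} if she is not at home under $\nu$, and let $X$ be the set of vendors that are inactive under $\nu$.

First, $X\ne\emptyset$. Among the vendors in the homes of moved buyers, take $s$ of least rank.
A new customer of $s$ would be a helper who left vendors of lower rank, so there is none.
Thus $s$ loses demand and gains none, and $s\in X$.

No anchor gains from the change, and the anchors of vendors in $X$ have utility $0$. By (iii), the anchors lose at least $\beta|X|/M$ in total.
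By (i), helpers who stay at home are unaffected. By (i) and (ii), a moved helper of type $(H,T)$ gains at most
$$
\varepsilon_\tau\big(\rho+\one[T\cap X=\emptyset]\big).
$$
By Lemma~\ref{lem:cut}, the moved helpers with $H\subseteq X$ gain at most $(\beta_0+\kappa/\sqrt h)|X|/M$ in total.

Every other moved helper has left an active vendor. Fix an active vendor $s=(i,k)$.
Her demand for item $k$ has not fallen. So the number of moved helpers with $s\in H$ is at most the number of helpers with $s\in T$.
The latter have $m(\tau)\le i$, and so there are at most $\sum_\tau\pi_\tau K^i=K^i$ of them.
A helper with $s\in H$ has $m(\tau)\ge i+1$, and gains at most $(\rho+1)K^{-i-1}$.
The helpers who left $s$ therefore gain at most $(\rho+1)/K$ in total.

Adding these bounds, and using $|X|\ge1$ and~\eqref{eq:K},
$$
SW(\nu)-SW(\mu)\ \le\ -\frac{|X|}{M\sqrt h}+\frac{M(\rho+1)}{K}\ <\ 0 .
$$

\subsection{Step 4: the claims}
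By (iii) and~\eqref{eq:K}, $\beta\le D^\mu(\Sv)\le\beta+1/\sqrt h$. Hence $D^\mu(\Sv)\to\beta_0$ as $h\to\infty$.
A helper buys nothing from $T$ under $\mu$, so these vendors are open to her.
They are active both before and after she alone switches to her target. This deviation therefore has the same value when evaluated myopically.

Let $\ell=1$. The deviation to the target gives $g_b^\theta\ge(\rho+\theta)\varepsilon_\tau$ for each helper. All claims are nonnegative, so $g^\theta(\B)\ge\rho+\theta$.

If $\theta\le1/c$, take $\rho=(1-c\theta)/(c-1)$. The maximum that defines $\beta_0$ is attained at $z=(c-1)(\rho+1)/c=1-\theta$, and so $\beta_0=(1-\theta)^{c-1}(\rho+\theta)$.
If $\theta\ge1/c$, take $\rho=0$, so that $\beta_0=(c-1)^{c-1}/c^c$.
In both cases $(\rho+\theta)/\beta_0=\Gamma_c(\theta)$. For $\gamma<\Gamma_c(\theta)$ and large $h$, we get $g^\theta(\B)>\gamma D^\mu(\Sv)$.

Finally, let $\ell=c$ and $\rho=0$. By (ii), $g_b^1\ge\varepsilon_\tau$ for each helper, so $g^1(\B)\ge1$.
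Here $\beta_0=\max_{0\le z\le1}z^{c-1}(1-z)^c=1/\Lambda_c$. For $\gamma<\Lambda_c$ and large $h$, we get $g^1(\B)>\gamma D^\mu(\Sv)$. \hfill$\blacksquare$

\end{document}
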